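# ESTIMATION AND CLUSTERING IN FINITE MIXTURE MODELS: BAYESIAN OPTIMIZATION AT THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many likelihood evaluations are needed to compute the maximum likelihood estimator (MLE) of a $k$-component mixture on $\mathbb R^d$. A recent paper proposes Bayesian Optimization (BO) for this task and states that it converges, without a rate, when the MLE is unique. We keep its acquisition and output rules, and replace its Gaussian kernel by an inner product of log-densities. For Student's t and skewed Student's t mixtures with known, common degrees of freedom, the average log-likelihood after $T$ steps is then within $C\exp(-cT^{1/d})$ of its global maximum. This holds for every sample, and the constants depend neither on the sample, nor on its size, nor on $k$. The rate is optimal. For every $k\ge2$, any deterministic procedure that sees the data through $T$ sample averages has worst-case error at least $\exp(-CT^{1/d})$. We also obtain rates for unknown degrees of freedom and for Gaussian, skewed normal and generalized Gaussian components, and we show that the resulting clustering attains the Bayes risk.

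## 1 INTRODUCTION

Mixtures of elliptical distributions are a standard model for clustering heavy-tailed data. Their likelihood is not concave, and the Expectation–Maximization (EM) algorithm can stop at poor local maxima even for Gaussian components (Jin et al., 2016).

Anonymous (n.d.), cited below as [Anon], proposes to maximize the likelihood with the BO algorithm GP-UCB. Its main result, Proposition 1, states that the output converges to the MLE as the horizon $T$ grows, if the MLE is unique up to relabelling. No rate is given for the output. The underlying regret bound involves the number $D\asymp kd^2$ of parameters, as do the sharper bounds available for noise-free BO. These bounds also need regularity that a mixture likelihood can fail to have (Section 2.2).

In this work, we show that the relevant dimension is $d$, the dimension of the data. Every value of the average log-likelihood is the integral of a function on $\mathbb R^d$ against one fixed measure, and we build this fact into the kernel. We obtain three results.

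- **A finite-horizon guarantee.** For Student's t mixtures with known, common degrees of freedom, $O(\log^d(1/\varepsilon))$ evaluations give accuracy $\varepsilon$, uniformly over all samples and all $k$. Rates that are uniform in $k$ hold for all five families of [Anon]. The MLE need not be unique, and the data need not come from the model (Theorem 1 and Corollary 2).
- **A matching lower bound.** For these Student's t mixtures, $\Omega(\log^d(1/\varepsilon))$ evaluations are necessary for deterministic procedures, already when $k=2$. This remains true if the procedure may request arbitrary sample averages, such as scores or the statistics of an E-step (Theorem 3).
- **Bayes-optimal clustering.** The clustering error converges to the Bayes risk itself, without the uniform integrability assumption of [Anon] (Proposition 4).

Our bounds count likelihood evaluations. As usual in BO, they leave out the cost of maximizing the acquisition function. They concern the new kernel, and we make no claim about convergence with the Gaussian kernel.

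Section 2 gives background and earlier work. Section 3 describes the algorithm and states the guarantees, and Section 4 concludes. Proofs are in Appendix A, and the families are listed in Appendix B.

**Notations.** We write $[k]=\{1,\dots,k\}$, $\mathcal S_k$ for its permutations, $\Delta^{k-1}$ for the probability simplex, and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Spherical coordinates define a trigonometric polynomial map $U_p$ from $\mathbb T^p$ onto the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$, and we set $U_0=1$. The positive constants $c,C$ may change from line to line.

## 2 BACKGROUND

### 2.1 Finite Mixture Models

Let $\{f(\cdot;\vartheta):\vartheta\in\Theta\}$ be a family of densities on $\mathbb R^d$, where $\Theta$ is a compact subset of the parameter domain. The search space $\tilde\Theta$ is a nonempty compact subset of $\Delta^{k-1}\times\Theta^k$. A point $\theta=(\pi,\vartheta_1,\dots,\vartheta_k)$ defines the density $M_\theta=\sum_a\pi_af(\cdot;\vartheta_a)$.

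**Parameter Estimation.** For a sample $X_1,\dots,X_n$, let
$$L(\theta)=\sum_{i=1}^n\log M_\theta(X_i),\qquad \operatorname{gap}(\theta)=\frac1n\Big(\max_{\tilde\Theta}L-L(\theta)\Big).$$
The MLEs form the set $\mathcal M=\{\theta\in\tilde\Theta:\operatorname{gap}(\theta)=0\}$.

Several global guarantees rely on convexity. Mezuman & Weiss (2016) bound the maximal likelihood through a convex relaxation. Gupta & Mukherjee (2026) give certified algorithms for the nonparametric MLE of Gaussian location mixtures, where $k$ is unrestricted.

Closest to our upper bound is Zhang (2026), who uses analytic continuation of the log mixture density in the data variable to speed up the nonparametric MLE in exponential families. We use the same approximation principle. Fitting a mixture from a small number of sample averages is also the idea behind sketching (Keriven et al., 2016). To our knowledge, the minimax number of evaluations for a $k$-component likelihood had not been determined.

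**Bayes Optimal Clustering.** If the sample is i.i.d. from $M_{\theta^*}$ with latent labels $z_i^*$, the error of a labelling $\hat z$ is
$$\operatorname{loss}(z^*,\hat z)=\frac1n\min_{\sigma\in\mathcal S_k}\sum_i\mathbb 1\{z_i^*\ne\sigma(\hat z_i)\}.$$
The Bayes risk is $\mathcal E^*=1-\int\max_a\pi_a^*f_a$, where $f_a=f(\cdot;\vartheta_a^*)$. It satisfies
$$\mathcal E^*\le\sum_{a<b}(\pi_a^*+\pi_b^*)\int\min(f_a,f_b)\le(k-1)\max_{a\ne b}\inf_{t\in(0,1)}\int f_a^tf_b^{1-t}.\tag{1}$$
The right-hand side is the Chernoff bound reached in the proof of Proposition 2 of [Anon]. See Dreveton et al. (2024) for the optimality of its exponent.

### 2.2 Bayesian Optimization

**(a) Surrogate Model.** Take a centered Gaussian process (GP) with kernel $\kappa$ and exact observations $y=(y_1,\dots,y_t)$ at $\theta_1,\dots,\theta_t$. The posterior mean and variance are
$$\mu_t(\theta)=\kappa_t(\theta)^\top K_t^+y,\qquad\sigma_t^2(\theta)=\kappa(\theta,\theta)-\kappa_t(\theta)^\top K_t^+\kappa_t(\theta).\tag{2}$$
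Here $\kappa_t(\theta)=(\kappa(\theta,\theta_i))_{i\le t}$, and $K_t^+$ is the pseudo-inverse of $K_t=(\kappa(\theta_i,\theta_j))_{i,j\le t}$.

**(b) Acquisition Function.** GP-UCB (Srinivas et al., 2012) queries a maximizer of $\mu_t+\beta_t^{1/2}\sigma_t$. Our normalization allows the constant choice $\beta_t=9$.

**(c) Asymptotic Performance.** For objectives in the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel on a subset of $\mathbb R^D$, Iwazaki (2025) bounds the error of noise-free GP-UCB by $O(\sqrt T\exp(-cT^{1/(D+1)}))$. Interpolation on a grid in a cube gives $\exp(-cT^{1/D}\log T)$ (Wendland, 2005, Chapter 11). In the Student's t experiments of [Anon], $D=12$ while $d=2$.

For GP sample paths with a nondegenerate maximum, de Freitas et al. (2012) obtain $\exp(-cT/\log^{D/4}T)$, with constants that depend on the objective. For $d\ge2$, Theorem 3 rules out such a rate uniformly over Student's t likelihoods.

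The proof in [Anon] applies a theorem about objectives drawn from the GP. For the Gaussian kernel, such draws and all members of the RKHS extend to entire functions. A Student's t log-likelihood need not: for $n=k=d=1$, it is singular at the locations $X_1\pm\mathrm i\sqrt{\nu\Sigma}$. With the kernel below, the objective always lies in the unit ball of the RKHS.

## 3 COMPUTING THE MLE USING BAYESIAN OPTIMIZATION

### 3.1 Problem Formulation

**Charts of the Data Space.** We parametrize a set $\mathcal X$ containing the data by a map $\chi$ from a subset of $\mathbb T^d$ onto $\mathcal X$. There are four settings.

- **(S1)** Student's t or skewed Student's t components with a known, common $\nu$, and $\mathcal X=\mathbb R^d$. Writing $U_d(\xi)=(u',u_0)\in\mathbb R^d\times\mathbb R$, we set $\chi(\xi)=u'/u_0$ where $u_0>0$.
- **(S2)** The same families with unknown $\nu_1,\dots,\nu_k$, and $\mathcal X=\{\|x\|\le R\}$ with $R\ge2$. We set $\chi(\xi)=\sinh(S\cos\xi_1)\,U_{d-1}(\xi_2,\dots,\xi_d)$, where $S=\operatorname{arcsinh}R$.
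- **(S3)** Any positive family that is jointly real analytic in $(x,\vartheta)$, such as the Gaussian or skewed normal family, and $\mathcal X=[-R,R]^d$. We set $\chi(\xi)=R(\cos\xi_1,\dots,\cos\xi_d)$.
- **(S4)** Generalized Gaussian components with shapes $\beta\ge\beta_0>0$, and $\mathcal X,\chi$ as in (S3). All locations allowed by $\Theta$ lie in $(-R,R)^d$.

In (S2)–(S4), any sample is covered by taking $R$ large enough, and we put $h(\xi;\vartheta)=f(\chi(\xi);\vartheta)$. In (S1), we put $h(\xi;\vartheta)=u_0^{-(\nu+d)}f(\chi(\xi);\vartheta)$. Formula (10) below extends this to a positive analytic function on all of $\mathbb T^d$.

**The Likelihood Kernel.** Fix $s>d/2$, with $s<d/2+2\beta_0$ in (S4). Let $H$ be the real Sobolev space $H^s(\mathbb T^d)$. In terms of Fourier coefficients, we give it the norm
$$\|g\|_H^2=b\sum_{j\in\mathbb Z^d}(1+\|j\|^2)^s|g_j|^2,\qquad b=\sum_{j\in\mathbb Z^d}(1+\|j\|^2)^{-s}.$$
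By Cauchy–Schwarz, $\|g\|_\infty\le\|g\|_H$. Fix any $\theta_0\in\tilde\Theta$ and define
$$h_\theta=\sum_a\pi_ah(\cdot;\vartheta_a),\qquad\ell_\theta=\log\frac{h_\theta}{h_{\theta_0}},\qquad\kappa(\theta,\theta')=\langle\ell_\theta,\ell_{\theta'}\rangle_H.\tag{3}$$
Given $\mathcal X$, this kernel does not involve the sample.

**Permutation Invariance.** The kernel depends on $\theta$ only through $M_\theta$. It is therefore invariant under relabelling, and the sum over $k!$ permutations used in [Anon] is not needed.

### 3.2 Algorithm and Practical Considerations

**Algorithm 1: GP-UCB with the likelihood kernel**

1. **Input:** search space $\tilde\Theta$, kernel (3), horizon $T$, tolerance $\eta\ge0$.
2. Evaluate $L(\theta_0)/n$.
3. For $t\in[T]$, choose $\theta_t$ maximizing $\mu_{t-1}+3\sigma_{t-1}$ over $\tilde\Theta$ to within $\eta$, and observe $y_t=(L(\theta_t)-L(\theta_0))/n$.
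4. Return $\hat\theta^T$ maximizing $\mu_T$ over $\tilde\Theta$ to within $\eta$.

**Computational cost.** The sample is read $T+1$ times. The acquisition step is still a nonconvex problem in $D$ variables, but it does not read the sample. The series defining $\kappa$ may be truncated if a small nugget is added (Remark 6).

**Choosing $T$.** Lemma 5 gives the computable certificate
$$\operatorname{gap}(\hat\theta^T)\le8\min_{t\le T}\sigma_{t-1}(\theta_t)+4\eta.\tag{4}$$
One can therefore stop at a prescribed accuracy without knowing any of the constants below.

### 3.3 Theoretical Guarantees

**Theorem 1.** *For all $k,n,T\ge1$ and every sample in $\mathcal X^n$, the output of Algorithm 1 satisfies*
$$\operatorname{gap}(\hat\theta^T)\le4\eta+\begin{cases}C\exp(-cT^{1/d})&\text{in (S1) and (S3)},\\ C(\log R)^{s+3/2}\exp\big(-c\,(T/\log R)^{1/d}\big)&\text{in (S2)},\\ CT^{-\alpha/d}&\text{in (S4)},\end{cases}$$
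*where $\alpha$ is any number in $(0,\,d/2+2\beta_0-s)$. In (S1) and (S2), the constants depend only on the family, $d$, $\Theta$ and $s$. In (S3) they also depend on $R$, and in (S4) on $R$ and $\alpha$.*

In (S1), a horizon of order $\log^dn$ thus brings the unnormalized log-likelihood within any fixed inverse power of $n$ of its maximum, when $\eta=0$.

The next statement gives both conclusions of Proposition 1 of [Anon] without uniqueness of the MLE, and adds a rate. Here $W_r$ is the Wasserstein distance of order $r\ge1$.

**Corollary 2.** *Let $\eta=0$. For every sample in $\mathcal X^n$, $\operatorname{dist}(\hat\theta^T,\mathcal M)\to0$. In (S1)–(S3), if $\tilde\Theta$ is semialgebraic, then*
$$\operatorname{dist}(\hat\theta^T,\mathcal M)\le C'\exp(-c'T^{1/d}),$$
*where $c',C'>0$ may depend on the sample and on $\tilde\Theta$. If the $r$-th absolute moment of $f(\cdot;\vartheta)$ is finite and continuous on $\Theta$, then $\min_{\theta\in\mathcal M}W_r(M_{\hat\theta^T},M_\theta)\to0$, for every sample and in expectation.*

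We turn to optimality. A *$T$-query procedure* chooses continuous functions $\varphi_1,\dots,\varphi_T:\mathbb R^d\to\mathbb R$ in turn. After each choice it receives the exact value $n^{-1}\sum_i\varphi_t(X_i)$, and at the end it returns some $\hat\theta\in\tilde\Theta$. Its choices and its output are arbitrary deterministic functions of the values received so far. It has no other information about the sample, including its size. For a fixed $\mathcal X$, Algorithm 1 is a $(T+1)$-query procedure.

**Theorem 3.** *Let $k\ge2$ and $\tilde\Theta=\Delta^{k-1}\times\Theta^k$, for the Student's t or skewed Student's t family. Suppose that the family contains all translates $f_0(\cdot-y)$, $y\in[-r,r]^d$, of some Student's t density $f_0$, where $r>0$. There is a constant $C$, depending only on $d$, $f_0$ and $r$, such that for every $T\ge1$ and every $T$-query procedure, some finite sample satisfies*
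$$\max_i\|X_i\|\le\exp(CT^{1/d})\qquad\text{and}\qquad\operatorname{gap}(\hat\theta)\ge\exp(-CT^{1/d}).$$

For such a search space in (S1), Theorems 1 and 3 give
$$\inf_{T\text{-query procedures}}\ \sup_{\text{samples}}\ \operatorname{gap}(\hat\theta)=\exp\big(-\Theta(T^{1/d})\big)\qquad(T\to\infty),$$
uniformly in $k\ge2$, and Algorithm 1 attains this rate. In (S2) with $R=1/\varepsilon$, the number of queries needed for accuracy $\varepsilon$ lies between $c\log^d(1/\varepsilon)$ and $C\log^{d+1}(1/\varepsilon)$.

Theorem 3 also applies to EM, since one iteration uses $O(kd^2)$ sample averages. Consider any deterministic restart scheme whose starting points are fixed in advance or computed from averages. For fixed $k$ and $d$, it needs $\Omega(\log^d(1/\varepsilon))$ averages on some sample. Its richer queries therefore give no better worst-case order than likelihood values alone.

Finally, we cluster with the rule $\hat z_i(\theta)\in\arg\max_a\pi_af(X_i;\vartheta_a)$. Let $\delta(\theta)$ be the Euclidean distance from $\theta$ to the nearest relabelling of $\theta^*$. All ties are broken measurably.

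**Proposition 4.** *Let the sample be i.i.d. from $M_{\theta^*}$, with $\theta^*\in\tilde\Theta$ and a family from Appendix B. Suppose that $\theta\in\tilde\Theta$ and $M_\theta=M_{\theta^*}$ imply $\delta(\theta)=0$.*

1. *Every estimator $\hat z$ satisfies $\mathbb E\operatorname{loss}(z^*,\hat z)\ge\mathcal E^*-\sqrt{\log(k!)/(2n)}$.*
2. *If $\operatorname{gap}(\hat\theta)\to0$ in probability as $n\to\infty$, then $\mathbb E\operatorname{loss}(z^*,\hat z(\hat\theta))\to\mathcal E^*$.*
3. *In (S1) with $\eta=0$, suppose that the Fisher information at $\theta^*$ is nonsingular. Then, with constants independent of $n$ and $T$,*
$$\max\Big\{\mathbb E\,\delta(\hat\theta^T),\ \mathbb E\operatorname{loss}(z^*,\hat z(\hat\theta^T))-\mathcal E^*\Big\}\le C\big(n^{-1/2}+e^{-cT^{1/d}}\big).$$

With $\eta=0$, part 2 applies in (S1) to any horizon $T_n\to\infty$, however slowly it grows. In (S2) with $R=\max(2,\max_i\|X_i\|)$, we have $\log R=O_P(\log n)$, so $T_n\ge\log^2n$ suffices. By (1), the limit $\mathcal E^*$ never exceeds the Chernoff bound.

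## 4 CONCLUSION

With a kernel built from log-densities, GP-UCB maximizes a mixture likelihood at a rate governed by the dimension of the data and unaffected by the number of components. For Student's t mixtures with known, common degrees of freedom, this rate is minimax among deterministic procedures based on sample averages.

We have not proved a lower bound for randomized procedures, or matching lower bounds in (S2)–(S4). The cost of the acquisition step and the numerical performance of the kernel also remain to be studied.

## REFERENCES

Anonymous. Estimation and clustering in finite mixture models: Bayesian optimization as an alternative to EM. Manuscript under double-blind review, n.d.

H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.

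N. de Freitas, A. Smola, and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37, 2013.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

M. Dreveton, A. Gözeten, M. Grossglauser, and P. Thiran. Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. *COLT*, 2024.

P. Gupta and S. Mukherjee. Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows. arXiv:2611.19882, 2026.

S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. *NeurIPS*, 2025.

C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, and M. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NeurIPS*, 2016.

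N. Keriven, A. Bourrier, R. Gribonval, and P. Pérez. Sketching for large-scale learning of mixture models. arXiv:1606.02838, 2016.

B. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11, 1983.

E. Mezuman and Y. Weiss. A tight convex upper bound on the likelihood of a finite mixture. arXiv:1608.05275, 2016.

P. Seymour and T. Zaslavsky. Averaging sets: A generalization of mean values and spherical designs. *Advances in Mathematics*, 52, 1984.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 58, 2012.

J. Traub, G. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

C. Villani. *Optimal Transport: Old and New*. Springer, 2008.

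H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

Y. Zhang. Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725, 2026.

## A PROOFS

### A.1 Proof of Theorem 1

We first bound the error by the Kolmogorov widths
$$w_N=\inf_{V\subset H,\ \dim V\le N}\ \sup_{\theta\in\tilde\Theta}\operatorname{dist}_H(\ell_\theta,V),\qquad N\ge0,$$
and then estimate these widths in each setting. Comparing a Gram determinant with widths is an idea from the analysis of greedy reduced bases (DeVore et al., 2013).

**Lemma 5.** *Inequality (4) holds, and*
$$\min_{t\le T}\sigma_{t-1}(\theta_t)\le\sqrt{2e}\,\Big(\prod_{j=1}^Tw_{\lfloor j/2\rfloor}\Big)^{1/T}.\tag{5}$$

*Proof.* (i) *Confidence bound.* Choose $\xi^{(i)}$ with $\chi(\xi^{(i)})=X_i$. The functional $g\mapsto n^{-1}\sum_ig(\xi^{(i)})$ has norm at most one on $H$. It is therefore represented by a vector $v_X$ with $\|v_X\|_H\le1$, the kernel mean embedding of the sample. The factor relating $h$ to $f$ does not depend on $\vartheta$, so
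$$Y(\theta):=\frac{L(\theta)-L(\theta_0)}n=\langle\ell_\theta,v_X\rangle_H.\tag{6}$$
Let $\Pi_t$ be the orthogonal projection onto the span of $\ell_{\theta_1},\dots,\ell_{\theta_t}$. Then (2) reads $\mu_t(\theta)=\langle\Pi_t\ell_\theta,v_X\rangle_H$ and $\sigma_t(\theta)=\|\ell_\theta-\Pi_t\ell_\theta\|_H$. Hence $|Y-\mu_t|\le\sigma_t$, and $\sigma_t$ is nonincreasing in $t$.

(ii) *The certificate.* For $\theta\in\tilde\Theta$ and $t\le T$, the choice of $\theta_t$ gives
$$Y(\theta)+2\sigma_{t-1}(\theta)\le\mu_{t-1}(\theta)+3\sigma_{t-1}(\theta)\le Y(\theta_t)+4\sigma_{t-1}(\theta_t)+\eta.$$
Set $\epsilon=4\min_{t\le T}\sigma_{t-1}(\theta_t)+\eta$. Since $Y(\theta_t)\le\max Y$, we get $2\sigma_T(\theta)\le\operatorname{gap}(\theta)+\epsilon$. For $\bar\theta\in\mathcal M$, we have $\mu_T(\hat\theta^T)\ge\mu_T(\bar\theta)-\eta$, and so
$$\operatorname{gap}(\hat\theta^T)\le\sigma_T(\hat\theta^T)+\sigma_T(\bar\theta)+\eta\le\tfrac12\operatorname{gap}(\hat\theta^T)+\epsilon+\eta.$$
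This is (4).

(iii) *The determinant.* Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $K_T$. Given $V$ of dimension at most $N$, split each $\ell_{\theta_t}$ along $V$ and $V^\perp$. This writes $K_T$ as a matrix of rank at most $N$ plus a positive semidefinite matrix of trace $\sum_t\operatorname{dist}_H(\ell_{\theta_t},V)^2$. Weyl's inequalities give $\sum_{j>N}\lambda_j\le Tw_N^2$.

Taking $N=\lfloor j/2\rfloor$ yields $\lambda_j\le(2T/j)\,w_{\lfloor j/2\rfloor}^2$. By Gram–Schmidt orthogonalization,
$$\prod_{t=1}^T\sigma_{t-1}^2(\theta_t)=\det K_T\le\frac{(2T)^T}{T!}\prod_{j=1}^Tw_{\lfloor j/2\rfloor}^2.$$
Since $T!\ge(T/e)^T$, (5) follows. □

**Remark 6.** Suppose that only approximations with $\|\tilde\ell_\theta-\ell_\theta\|_H\le\zeta$ are available, where $\zeta>0$. Put $\zeta'=\zeta\sqrt{T+2}$, take $\eta>0$, and use the kernel $2\langle\tilde\ell_\theta,\tilde\ell_{\theta'}\rangle_H+2\zeta'^2\mathbb 1\{\theta=\theta'\}$. Its features are $\sqrt2(\tilde\ell_\theta,\zeta'\mathbb 1_{\{\theta\}})\in H\oplus\ell^2(\tilde\Theta)$.

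The proof above needs (6) only at $\theta_1,\dots,\theta_T,\hat\theta^T,\bar\theta$. Let $E(\theta)=\langle\ell_\theta-\tilde\ell_\theta,v_X\rangle_H$ at these points and $E=0$ elsewhere. The vector $(v_X,E/\zeta')/\sqrt2$ has norm at most one and represents $Y$ at these points. Lemma 5 therefore holds with $\sqrt2(w_N+2\zeta')$ in place of $w_N$.

The hypothesis of the next lemma concerns single components and is preserved by mixing. This is why $k$ does not enter the bounds.

**Lemma 7.** *Let $A\ge1$, $\rho_1,\dots,\rho_d\in(0,1]$ and $\rho=\prod_i\rho_i$. Suppose that each $h(\cdot;\vartheta)$ extends holomorphically to a neighborhood of the strip $\{|\operatorname{Im}\xi_i|\le\rho_i,\ i\in[d]\}$, and that on this strip*
$$|h(\xi;\vartheta)-h(\operatorname{Re}\xi;\vartheta)|\le\tfrac12h(\operatorname{Re}\xi;\vartheta),\qquad e^{-A}\le h(\operatorname{Re}\xi;\vartheta)\le e^A.\tag{7}$$
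*Then, with constants depending only on $d$ and $s$,*
$$w_N\le CA\rho^{-s-1/2}\exp\big(-(\rho N)^{1/d}/6\big),\tag{8}$$
$$\operatorname{gap}(\hat\theta^T)\le4\eta+CA\rho^{-s-1/2}\exp\big(-c(\rho T)^{1/d}\big).\tag{9}$$

*Proof.* Both conditions in (7) pass to convex combinations, so they hold for every $h_\theta$. Thus $\operatorname{Re}h_\theta>0$ on the strip, and its principal logarithm is holomorphic and periodic, with modulus at most $A+\log2$. Hence $|\ell_\theta|\le4A$ on the strip. Shifting the contours in the Fourier integral gives
$$|(\ell_\theta)_j|\le4A\exp\Big(-\sum_i\rho_i|j_i|\Big).$$

Let $m=(\rho N)^{1/d}/3$. If $m\ge1$, let $V$ consist of the real trigonometric polynomials with frequencies $|j_i|\le m/\rho_i$. Its dimension is at most $\prod_i(3m/\rho_i)=N$. If $m<1$, let $V=\{0\}$. In both cases, every omitted frequency satisfies $\sum_i\rho_i|j_i|\ge m-1$. Using $1+\|j\|^2\le\prod_i(1+j_i^2)$, we obtain
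$$\operatorname{dist}_H(\ell_\theta,V)^2\le16A^2b\,e^{1-m}\prod_{i=1}^d\sum_{l\in\mathbb Z}(1+l^2)^se^{-\rho_i|l|}\le CA^2\rho^{-2s-1}e^{-m}.$$
This is (8).

For $T\ge4$, at least half of the indices $j\in[T]$ satisfy $j\ge T/2$, and hence $\lfloor j/2\rfloor\ge T/6$. Inserting (8) into Lemma 5 gives (9). The cases $T\le3$ follow by enlarging $C$. □

*Proof of Theorem 1.* We use the following consequence of compactness. A positive real analytic function on a neighborhood of a compact set extends holomorphically to a complex neighborhood of that set. On a smaller neighborhood, the extension is uniformly continuous and bounded away from zero.

*Setting (S3).* Applied to $h$ on $\mathbb T^d\times\Theta$, this gives (7) with constants $A$ and $\rho_i$. The claim is then (9).

*Setting (S1).* For $u=(u',u_0)\in\mathbb R^{d+1}\setminus\{0\}$, let
$$Q=u_0^2+\nu^{-1}(u'-u_0\mu)^\top\Sigma^{-1}(u'-u_0\mu).$$
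This is positive. In the notation of Appendix B, with $\Lambda=0$ in the symmetric case, define
$$F(u;\vartheta)=2c_\nu|\Sigma|^{-1/2}Q^{-(\nu+d)/2}\,\mathsf T_{\nu+d}\Big(\sqrt{\tfrac{\nu+d}{\nu Q}}\;\Lambda^\top\Sigma^{-1/2}(u'-u_0\mu)\Big).\tag{10}$$
For $u_0>0$ and $x=u'/u_0$, we have $1+q(x)/\nu=Q/u_0^2$. Substitution gives $f(x;\vartheta)=u_0^{\nu+d}F(u;\vartheta)$.

The function $F$ is positive and jointly real analytic in $u$ and all the parameters, including $\nu$. So $|\log F|$ is bounded on $\mathbb S^d\times\Theta$. Moreover, for some $\epsilon_0>0$, its holomorphic extension satisfies
$$\Big|\frac{F(\tilde u;\vartheta)}{F(u;\vartheta)}-1\Big|\le\frac15\qquad(u\in\mathbb S^d,\ \tilde u\in\mathbb C^{d+1},\ \|\tilde u-u\|\le\epsilon_0,\ \vartheta\in\Theta).\tag{11}$$
As $h(\xi;\vartheta)=F(U_d(\xi);\vartheta)$, condition (7) holds with constants $A$ and $\rho_i$, and (9) applies.

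*Setting (S2).* Put $\tau=S\cos\xi_1$ and $u(\xi)=(\tanh(\tau)\,U_{d-1}(\xi_2,\dots,\xi_d),\,1/\cosh\tau)$. For real $\xi$, the point $u(\xi)$ lies on $\mathbb S^d$, and
$$h(\xi;\vartheta)=\exp\big(-(\nu+d)\log\cosh\tau\big)\,F(u(\xi);\vartheta).$$
Note that $S\ge1$. Take $\rho_1=\epsilon_1/S$ and $\rho_i=\epsilon_1$ for $i\ge2$, where $0<\epsilon_1\le1/2$. Passing from $\operatorname{Re}\xi$ to a point $\xi$ of the strip changes $\tau$ by at most $2\epsilon_1$.

The functions $\tanh$, $1/\cosh$ and $\log\cosh$ are holomorphic with bounded derivatives on $\{|\operatorname{Im}\tau|\le1\}$. Hence $u(\xi)$ and $\log\cosh\tau$ change by at most $C\epsilon_1$, where $C$ does not depend on $R$. For a small constant $\epsilon_1$, each of the two factors of $h$ then has relative change at most $1/5$, using (11) for the second. Since $(6/5)^2-1<1/2$, condition (7) holds with $A=CS$. Now (9) gives the claim, because $\rho\asymp1/S$ and $S\asymp\log R$.

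*Setting (S4).* Let $s'=s+\alpha<d/2+2\beta_0$. Let $\psi$ be a smooth, compactly supported function equal to one near the origin, and put $\psi_\beta(y)=\|y\|^{2\beta}(\psi(y)-\psi(2y))$. Then
$$\|y\|^{2\beta}\psi(y)=\sum_{l\ge0}2^{-2\beta l}\psi_\beta(2^ly).$$
The $l$-th term has $H^{s'}(\mathbb R^d)$ norm at most $C2^{l(s'-d/2-2\beta_0)}$. The sum is thus bounded in $H^{s'}$, uniformly over $\Theta$.

The map $\xi\mapsto\Sigma^{-1/2}(\chi(\xi)-\mu)$ has $2^d$ zeros. Near each of them it is a diffeomorphism with uniform bounds, because $\mu$ stays in a compact subset of $(-R,R)^d$. Away from these zeros, $q(\chi(\cdot))^\beta$ is uniformly smooth. It follows that $q(\chi(\cdot))^\beta$ is bounded in $H^{s'}(\mathbb T^d)$.

For $s'>d/2$, composition with a smooth function on $\mathbb R$ maps bounded subsets of $H^{s'}(\mathbb T^d)$ to bounded subsets (Bahouri et al., 2011, Theorem 2.87, after localization). Applied to the exponential, this bounds the functions $h(\cdot;\vartheta)$ in $H^{s'}$, and hence all their convex combinations. These take values in a fixed compact subset of $(0,\infty)$, so a second application bounds $\ell_\theta$ in $H^{s'}$, uniformly in $k$. Fourier truncation gives $w_N\le C(N+1)^{-\alpha/d}$. Lemma 5 and $T!\ge(T/e)^T$ conclude.

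Finally, we check that the maximizers in Algorithm 1 exist when $\eta=0$. In each setting the set $\{\ell_\theta\}$ is bounded and $w_N\to0$, so it is relatively compact in $H$. The map $\theta\mapsto\ell_\theta$ is continuous in the uniform norm, and therefore in $H$. Thus $\mu_t$ and $\sigma_t$ are continuous. □

### A.2 Proof of Corollary 2

The function $\operatorname{gap}$ is continuous on the compact set $\tilde\Theta$ and vanishes exactly on $\mathcal M$. Theorem 1 therefore gives $\operatorname{dist}(\hat\theta^T,\mathcal M)\to0$.

For the rate, we use the Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4). It states that if $g_1,g_2$ are continuous subanalytic functions on a compact subanalytic set, and $g_2$ vanishes wherever $g_1$ does, then $|g_2|^p\le C|g_1|$ for some $p,C>0$. In (S1)–(S3), $L$ is analytic near $\tilde\Theta$. We may thus take $g_1=\operatorname{gap}$ and $g_2=\operatorname{dist}(\cdot,\mathcal M)$, and apply Theorem 1.

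Weak convergence together with convergence of $r$-th absolute moments implies convergence in $W_r$ (Villani, 2008, Chapter 6). Under the moment condition, $\theta\mapsto M_\theta$ is therefore $W_r$-continuous on $\tilde\Theta$, and so uniformly continuous and bounded. This gives the last claim for every sample. Dominated convergence gives it in expectation. □

### A.3 Proof of Theorem 3

We answer the queries as if the data had density $f_0$, and then perturb the distribution in a way that no query detects. This is the usual adversary scheme of information-based complexity (Traub et al., 1988). The main point is that *every* perturbation in a suitable space of dimension about $T$ makes it profitable to add a second component. We detect this through the directional derivative of Lindsay (1983).

Write $f_y=f_0(\cdot-y)$. Since $f_0$ has polynomial tails,
$$K=\sup\{f_y(x)/f_0(x):x\in\mathbb R^d,\ y\in[-r,r]^d\}$$
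is finite, and $K\ge1$.

(i) *A space of perturbations.* Let $m=\lceil(T+3)^{1/d}\rceil\le5T^{1/d}$. Let $V$ be the space of real functions
$$g(x)=\sum_{j\in\{-m,\dots,m\}^d}g_je^{\mathrm i\pi j\cdot x/r}.$$
Its dimension is $N=(2m+1)^d\ge T+3$. We claim that there is $\gamma=e^{-C_1m}\le1$, with $C_1$ depending only on $d,f_0,r$, such that
$$g\in V,\ \ \|g\|_\infty=\tfrac12\quad\Longrightarrow\quad\max_{y\in[-r,r]^d}\Big|\int gf_y\Big|\ge\gamma.\tag{12}$$

Let $f_0$ have shape $\Sigma$ and $\nu$ degrees of freedom. By its representation as a Gaussian scale mixture, its characteristic function satisfies
$$|\hat f_0(\omega)|=\mathbb E\exp\Big(-\frac{\nu\,\omega^\top\Sigma\omega}{2Z}\Big),\qquad Z\sim\chi^2_\nu.$$
Put $a=1+\|\omega\|$. The event $Z\in[a,a+1]$ has probability at least $e^{-Ca}$, and on this event the integrand is at least $e^{-Ca}$. Hence $|\hat f_0(\omega)|\ge e^{-C(1+\|\omega\|)}$.

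Now $\int gf_y=\sum_jg_j\hat f_0(\pi j/r)e^{\mathrm i\pi j\cdot y/r}$. Parseval's identity on $[-r,r]^d$ and Cauchy–Schwarz give
$$\max_y\Big|\int gf_y\Big|\ge e^{-Cm}\Big(\sum_j|g_j|^2\Big)^{1/2}\ge e^{-Cm}N^{-1/2}\|g\|_\infty.$$
This proves (12).

(ii) *The answers.* Let $B=\{\|x\|\le R\}$ and $\tau=\int_{B^c}f_0$. Since $\tau\le CR^{-\nu}$, we can choose $R\le e^{Cm}$ so that
$$\tau\le\gamma^2/(64K^2).$$
Let $P_0$ have density $f_0\mathbb 1_B/(1-\tau)$. Run the procedure, answering each query $\varphi_t$ by $\int\varphi_t\,dP_0$. By Lemma 8 below, the answers at every stage are those of some sample. Let $\hat\theta$ be the output, and set $\varphi_{T+1}=\log(M_{\hat\theta}/f_0)$ and $\varphi_{T+2}=1$.

As $N>T+2$, there is $g\in V$ with $\|g\|_\infty=1/2$ and $\int\varphi_tg\,dP_0=0$ for all $t\le T+2$. By (12), after changing the sign of $g$ if necessary, some $y\in[-r,r]^d$ satisfies $\int gf_y\ge\gamma$. The measure $P=(1+g)P_0$ is a probability measure with support $B$. It gives each $\varphi_t$ the same integral as $P_0$ does.

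(iii) *The value of the output.* By Jensen's inequality,
$$\int\log\frac{M_{\hat\theta}}{f_0}\,dP=\int\log\frac{M_{\hat\theta}}{f_0}\,dP_0\le\log\frac1{1-\tau}\le2\tau\le\frac{\gamma^2}{32K^2}.\tag{13}$$

(iv) *A better mixture.* Let $\psi=f_y/f_0-1$, so that $\psi\ge-1$ and $|\psi|\le K$. We have
$$\int\psi\,dP\ge\int_B(1+g)f_y-1\ge\gamma-\tfrac32K\tau\ge\frac\gamma2.$$
Put $p=\gamma/(4K^2)\le1/4$. The mixture $M'=(1-p)f_0+pf_y$ belongs to the model because $k\ge2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\int\log\frac{M'}{f_0}\,dP=\int\log(1+p\psi)\,dP\ge\frac{p\gamma}2-p^2K^2=\frac{\gamma^2}{16K^2}.\tag{14}$$

(v) *A finite sample.* By Lemma 8, there is a sample in $B$ on which the averages of $\varphi_1,\dots,\varphi_{T+1}$ and $\log(M'/f_0)$ equal their integrals under $P$. On this sample, the procedure receives the answers of step (ii) and returns $\hat\theta$. By (13) and (14),
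$$\operatorname{gap}(\hat\theta)\ge\gamma^2/(32K^2)\ge\exp(-CT^{1/d}).\qquad\square$$

### A.4 Proof of Proposition 4

Let $p_a(x;\theta)=\pi_af(x;\vartheta_a)/M_\theta(x)$. Given the sample, the labels $z_i^*$ are independent with laws $(p_a(X_i;\theta^*))_a$. Also $\mathcal E^*=1-\mathbb E\max_ap_a(X_1;\theta^*)$.

*Part 1.* Condition on the sample. For each permutation, the fraction of correct labels is an average of $n$ independent Bernoulli variables. Its mean is at most $n^{-1}\sum_i\max_ap_a(X_i;\theta^*)$. By Hoeffding's lemma, the maximum of the $k!$ centered averages has expectation at most $\sqrt{\log(k!)/(2n)}$. Taking expectations over the sample proves the claim.

*Part 2.* Let $\Omega(x;r)\le1$ be the supremum of $\max_a|p_a(x;\theta)-p_a(x;\theta^*)|$ over all $\theta\in\Delta^{k-1}\times\Theta^k$ with $\|\theta-\theta^*\|\le r$. Relabel $\hat\theta$ so that $\|\hat\theta-\theta^*\|=\delta(\hat\theta)$, which leaves the loss unchanged. As in the standard analysis of plug-in rules (Devroye et al., 1996),
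$$p_{\hat z_i}(X_i;\theta^*)\ge\max_ap_a(X_i;\theta^*)-2\Omega(X_i;\delta(\hat\theta)).$$
The estimate $\hat\theta$ is a function of the sample. Conditioning on the sample therefore gives
$$\mathbb E\operatorname{loss}(z^*,\hat z(\hat\theta))-\mathcal E^*\le\frac2n\sum_i\mathbb E\,\Omega(X_i;\delta(\hat\theta)).\tag{15}$$
For any $r>0$, the right-hand side is at most $2\mathbb E\,\Omega(X_1;r)+2\mathbb P(\delta(\hat\theta)>r)$. The first term tends to zero with $r$, by dominated convergence.

It remains to show that $\delta(\hat\theta)\to0$ in probability. We have $|\log M_\theta(x)|\le\sup_\vartheta|\log f(x;\vartheta)|$. This envelope grows logarithmically for the two Student families. For the other three families it grows polynomially, and all moments are finite. It is thus integrable in every case.

The uniform law of large numbers for continuous families over a compact set (van der Vaart, 1998, Example 19.8) now shows that $(L(\theta^*)-L(\theta))/n$ converges uniformly to $\mathrm{KL}(\theta):=\mathrm{KL}(M_{\theta^*}\|M_\theta)$. Hence $\mathrm{KL}(\hat\theta)\le\operatorname{gap}(\hat\theta)+o_P(1)$. On $\tilde\Theta$, the function $\mathrm{KL}$ is continuous and vanishes only where $\delta=0$. So $\delta(\hat\theta)\to0$ in probability. Together with Part 1, this proves the claim.

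*Part 3.* By (10), $\theta\mapsto\ell_\theta\in H$ is smooth near $\Delta^{k-1}\times\Theta^k$. Since it is invariant under relabelling, $\|\ell_\theta-\ell_{\theta^*}\|_H\le C\delta(\theta)$. Likewise $p_a=\pi_ah(\cdot;\vartheta_a)/h_\theta$ is Lipschitz in $\theta$, uniformly on $\mathbb T^d$, so $\Omega(x;r)\le Cr$.

The function $\mathrm{KL}$ is smooth and minimized at $\theta^*$, where its Hessian is the Fisher information. Nonsingularity, identifiability and compactness give $\mathrm{KL}\ge c\,\delta^2$ on $\tilde\Theta$. By (6),
$$c\,\delta(\hat\theta^T)^2\le\mathrm{KL}(\hat\theta^T)\le\operatorname{gap}(\hat\theta^T)+C\delta(\hat\theta^T)\,\|v_X-\mathbb Ev_X\|_H.$$
Therefore $\delta(\hat\theta^T)\le C\big(\operatorname{gap}(\hat\theta^T)^{1/2}+\|v_X-\mathbb Ev_X\|_H\big)$.

With a fixed measurable right inverse of $\chi$, the vector $v_X$ is an average of $n$ i.i.d. vectors of norm at most one. Hence $\mathbb E\|v_X-\mathbb Ev_X\|_H\le n^{-1/2}$. Theorem 1 and (15) conclude. □

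### A.5 Additional Lemma

The following is a case of the averaging theorem of Seymour & Zaslavsky (1984). We include a proof for completeness.

**Lemma 8.** *Let $P$ be a probability measure whose support is a closed ball $B$, and let $\Phi:B\to\mathbb R^q$ be continuous. For all large $n$, there are $X_1,\dots,X_n\in B$ with $n^{-1}\sum_i\Phi(X_i)=\int\Phi\,dP$.*

*Proof.* We may assume that $\int\Phi\,dP=0$ and that $\Phi(B)$ spans $\mathbb R^q$, with $q\ge1$. Then $0$ is interior to the convex hull of $\Phi(B)$. Otherwise some nonzero linear form would be nonnegative on $\Phi(B)$ and have integral zero, so it would vanish on $\Phi(B)$.

Choose a simplex around $0$ inside this hull, and write its vertices as convex combinations of values of $\Phi$. This gives points $x_0,\dots,x_J\in B$, a radius $\epsilon>0$, and a continuous map $p$ from $\{\|y\|\le\epsilon\}$ to $\Delta^J$ with $\sum_jp_j(y)\Phi(x_j)=y$.

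Let $\Gamma:[0,J]\to B$ be a continuous path with $\Gamma(j)=x_j$. Put $n_j(y)=n\sum_{l<j}p_l(y)$ and
$$X_i(y)=\Gamma\Big(\sum_{j=1}^J\min\{1,\max\{0,\,i-n_j(y)\}\}\Big),\qquad i\in[n].$$
These points depend continuously on $y$. Moreover $X_i(y)=x_j$ whenever $n_j+1\le i\le n_{j+1}$, and the number of such indices lies between $np_j-2$ and $np_j$. The average $\bar\Phi(y)=n^{-1}\sum_i\Phi(X_i(y))$ therefore satisfies
$$\|y-\bar\Phi(y)\|\le\frac{4(J+1)}n\max_B\|\Phi\|\le\epsilon$$
for large $n$. By Brouwer's theorem, the map $y\mapsto y-\bar\Phi(y)$ has a fixed point, and there $\bar\Phi(y)=0$. □

## B COMMON ELLIPTIC DISTRIBUTIONS

The table lists the five families of [Anon]. Here $q(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu)$, with $\mu,\Lambda\in\mathbb R^d$, $\Sigma$ positive definite and $\nu,\beta>0$. The numbers $c_\nu$ and $c'_\beta$ are normalizing constants. The functions $\mathsf N$ and $\mathsf T_m$ are the distribution functions of the univariate standard normal and Student's t laws.

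| Family | Density |
|---|---|
| Gaussian | $\phi(x)=(2\pi)^{-d/2}\lvert\Sigma\rvert^{-1/2}e^{-q(x)/2}$ |
| Student's t | $t_\nu(x)=c_\nu\lvert\Sigma\rvert^{-1/2}(1+q(x)/\nu)^{-(\nu+d)/2}$ |
| Generalized Gaussian | $c'_\beta\lvert\Sigma\rvert^{-1/2}e^{-q(x)^\beta/2}$ |
| Skewed normal | $2\phi(x)\,\mathsf N\big(\Lambda^\top\Sigma^{-1/2}(x-\mu)\big)$ |
| Skewed Student's t | $2t_\nu(x)\,\mathsf T_{\nu+d}\Big(\sqrt{\tfrac{\nu+d}{\nu+q(x)}}\,\Lambda^\top\Sigma^{-1/2}(x-\mu)\Big)$ |
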